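# Minimum Excess Risk of Singular and Overparameterized Polynomial Models

Claude

*Autonomous unpublished manuscript*

## Abstract

In Bayesian learning, the Minimum Excess Risk (MER) is the price of learning a parameter from $n$ samples instead of knowing it. Hafez-Kolahi et al. (2021) proved an asymptotic lower bound $\Omega(p/n)$ for identifiable $p$-parameter models with nonsingular Fisher information. They left singular, non-injective and overparameterized models open. We treat all regression models that are polynomial in a Gaussian parameter and have Gaussian noise, including neural networks with polynomial activations. At every sample size, MER equals $\varepsilon_n=\mathbb E\operatorname{tr}[J(W)(I+nJ(W))^{-1}]$ up to powers of $\log(e+1/\varepsilon_n)$, where $J(W)$ is the Fisher matrix at the true parameter. The constants depend only on the degree and the signal strength per sample. We also determine the mutual information between parameter and data up to a factor depending only on the degree. Finally, we give a lower bound without logarithms whose dependence on the degree is optimal.

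## 1. Introduction

A basic question in statistical learning is which property of a model determines its learning curve. Xu & Raginsky (2020) formulated the Bayesian version in terms of MER and bounded it above using the information $I(W;Z^n)$ that the training set carries about the parameter. Hafez-Kolahi et al. (2021) bounded it below by a rate-distortion function evaluated at the same information. With the Shannon lower bound and the expansion of Clarke & Barron (1994), they obtained $\mathrm{MER}^n=\Omega(p/n)$ as $n\to\infty$.

Their theorem requires a convex hypothesis class, an injective parameterization and a nonsingular Fisher matrix. In their Section 6.4, they point out the difficulties this causes for neural networks and ask for a finer treatment when $p\gg n$. The network they analyze is linearized at a fixed point.

We determine how far the bound can be taken when the regression function is an arbitrary polynomial of degree at most $q$ in a standard Gaussian parameter. The count $p$ is replaced by the effective dimension of the Fisher matrix *at the true parameter*. With

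$$\varepsilon_n=\mathbb E\sum_{i=1}^p\frac{\lambda_i(J(W))}{1+n\lambda_i(J(W))},\qquad L_n=\log(e+1/\varepsilon_n),$$

our main result, Theorem 6, states that

$$c\,\frac{\varepsilon_n}{L_n^{2q-1}}\ \le\ \mathrm{MER}^n\ \le\ C\,\varepsilon_nL_n^{q+1}\qquad\text{for all }n\ge1\text{ and all }p .$$

No identifiability, convexity or spectral assumption is made. The logarithms involve only the accuracy, so at constant accuracy the bounds differ by a constant however large $p$ and $n$ are.

### 1.1 An Appetizer for the Tangent View

The quantity $\varepsilon_n$ is the Bayes risk, in white noise, of the model linearized at $W$. We compare the model with its linearization through an exact identity.

Let $W,V$ be independent standard Gaussians and let $F$ be a polynomial map. Every point of the circle $W\cos\theta+V\sin\theta$ is a draw from the prior, and $F$ is a trigonometric polynomial along the circle. So the tangent vector $DF(W)V$ is a fixed linear combination of $2q+1$ prior draws of $F$. Conversely, $F(V)-F(W)$ is a fixed linear combination of $2q+1$ tangent vectors. This lets us compare the information in the two models.

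A good denoiser for $F$ therefore recovers tangent vectors from noisy values on circles. These values are nonlinear in $V$ and might reveal more than linear measurements do. To exclude this, we use many circles with the same $V$. A polynomial of degree $q$ couples at most $q$ directions at a time, and this forces the extra information to be small.

### 1.2 Outline of the Paper

Section 2 reviews earlier work and Section 3 fixes notation. Section 4 gives the upper bounds and Section 5 the lower bounds. Section 6 contains applications and Section 7 concludes. The remaining proofs are in the appendices.

## 2. Related Work

Hafez-Kolahi et al. (2023) extended the MER framework to minimax risk. Haussler & Opper (1997) bounded $I(W;Z^n)$ through prior masses of neighborhoods. Jeon et al. (2022) and Jeon & Van Roy (2024) bounded it through rate-distortion functions, with applications to networks. These general bounds leave a global quantity to be computed for each model. We express that quantity through the local Fisher spectrum.

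Fisher information also controls risk and mutual information in the inequalities of van Trees (Gill & Levit, 1995) and Efroimovich (1979), and in the extension of Aras et al. (2019) to log-concave priors. In their usual form these average the Fisher information over the prior, which can lose an arbitrarily large factor (Section 5.1). Gill & Levit allow parameter-dependent weights. Our Theorem 7 uses that idea with a clipped error and a first-moment estimate.

Effective dimension is standard in kernel regression (Zhang, 2005), and Abbas et al. (2021) proposed a complexity measure for nonlinear models built from $\det(I+nJ)$. Singular learning theory (Watanabe, 2009) gives exact asymptotics for a fixed model. Exact high-dimensional limits are known for particular architectures, such as quadratic networks (Maillard et al., 2024). We know of no earlier two-sided risk bound that is uniform over all models of a given degree.

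The principle that the Jacobian determines the size of a polynomial image has several earlier forms. It appears over finite fields in Dvir et al. (2009), as a criterion for absolute continuity in Nourdin et al. (2013), and with dimension-dependent constants in Yomdin & Comte (2004). Theorem 2 is a dimension-free form for mutual information. The Gaussian rotation we use is due to Maurey and Pisier (Pisier, 1986). Kane (2011) combined it with counting zeros of trigonometric polynomials.

## 3. Notation and Preliminaries

Let $W\sim\mathcal N(0,I_p)$. The samples $Z_i=(X_i,Y_i)$ and the test sample $(X,Y)$ follow

$$Y_i=f(X_i,W)+\nu_i ,$$

where $W$, the inputs $X_i\sim P_X$ and the noises $\nu_i\sim\mathcal N(0,1)$ are independent. The input distribution is arbitrary. Other Gaussian priors and noise levels can be absorbed into $f$.

For every $x$, the function $f(x,\cdot)$ is a polynomial of degree at most $q$, where $q\ge2$. We assume $\mathbb Ef(X,W)^2<\infty$ and

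$$\mathbb E\,|\nabla_wf(x,W)|^2\le b\qquad\text{for all }x. \tag{1}$$

The loss is quadratic, so $\mathrm{MER}^n=\mathbb E\operatorname{Var}(f(X,W)\mid X,Z^n)$. The Fisher matrix and its empirical version are

$$J(w)=\mathbb E\big[\nabla_w f(X,w)\nabla_w f(X,w)^\top\big],\qquad \hat J_n=\sum_{i\le n}\nabla_w f(X_i,W)\nabla_w f(X_i,W)^\top .$$

We exclude the trivial case $J\equiv0$. Eigenvalues are listed in decreasing order and logarithms are natural. Constants $c,C>0$ depend only on $(q,b)$ and may change from line to line.

For $A\succeq0$, put

$$\operatorname{ld}(A)=\log\det(I+A),\qquad \operatorname{ed}(A)=\operatorname{tr}A(I+A)^{-1}.$$

Both functions are increasing and concave, and $\operatorname{ld}(tA)\le t\operatorname{ld}(A)$ for $t\ge1$. Note that $n\varepsilon_n=\mathbb E\operatorname{ed}(nJ(W))$.

**Lemma 1.** *If $A\succeq0$ is random and $0<\mathbb E\operatorname{tr}A<\infty$, then*

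$$\mathbb E\operatorname{ld}(A)\le\mathbb E\operatorname{ed}(A)\Big(1+\log\frac{\mathbb E\operatorname{tr}A}{\mathbb E\operatorname{ed}(A)}\Big).$$

For a square-integrable random vector $U$ and a standard Gaussian vector $N$ independent of everything else, write

$$\mathcal I(U)=I(U;U+N),\qquad \mathcal I(U|S)=I(U;U+N\mid S),\qquad \operatorname{mmse}(U)=\mathbb E\big|U-\mathbb E[U\mid U+N]\big|^2 .$$

For a polynomial map $F:\mathbb R^p\to\mathbb R^m$ with Jacobian $DF$, let $H_F=DF^\top DF$ and

$$\Psi_F=\mathbb E\operatorname{ld}(H_F(W)),\qquad d_F=\mathbb E\operatorname{ed}(H_F(W)),\qquad \tau_F=\mathbb E\operatorname{tr}H_F(W).$$

## 4. Mutual Information and the Upper Bound on MER

The following theorem takes the place of the Clarke–Barron expansion.

**Theorem 2.** *Let $F:\mathbb R^p\to\mathbb R^m$ have degree at most $q$, and let $C_q=(2q)^{4q}$. Then*

$$\frac{\Psi_F}{2q^3}\le2\,\mathcal I(F(W))\le C_q\Psi_F .$$

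Conditioning on the inputs and taking $F=(f(X_i,\cdot))_{i\le n}$ gives the version for learning.

**Corollary 2.1.** *For all $n$ and $p$,*

$$\frac{\mathbb E\operatorname{ld}(\hat J_n)}{2q^3}\le2I(W;Z^n)\le C_q\,\mathbb E\operatorname{ld}(\hat J_n).$$

By concavity, $\mathbb E\operatorname{ld}(\hat J_n)\le\mathbb E\operatorname{ld}(nJ(W))$. Lemma 1 and (1) then give

$$I(W;Z^n)\le C\,n\,\varepsilon_nL_n. \tag{2}$$

The labels are unbounded, so converting information into quadratic risk costs further logarithms.

**Theorem 3.** *For all $n\ge1$, $\ \mathrm{MER}^n\le C\,\varepsilon_nL_n^{q+1}$.*

## 5. Lower Bounds on MER

### 5.1 The Challenge in Singular Models

It matters that the spectrum is taken before averaging. Consider the model with no input and $f(u,v)=\langle u,v\rangle/\sqrt m$, where $u,v\in\mathbb R^m$. The matrix $J(W)$ has rank one, and the sample mean has excess risk $1/n$. But $\mathbb EJ(W)=I_{2m}/m$. Substituting this matrix in $\varepsilon_n$ gives $2/(1+n/m)$, which predicts no learning until $n$ is of order $m$.

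There is a second difficulty. The Shannon lower bound is exponential in $I(W;Z^n)/p$. A constant-factor error in the information, which Theorem 2 allows, can change that bound by a power of $n$. We therefore apply Theorem 2 to a small residual information, where a constant factor is harmless.

### 5.2 The Rate-Distortion Function

Following Hafez-Kolahi et al. (2021), let $D^L(R)$ be the infimum of $\mathbb E\|f(\cdot,W)-\hat h\|^2_{L^2(P_X)}$ over random $\hat h$ with $I(W;\hat h)\le R$. Theorem 2 determines this curve up to rescaling of the axes.

**Theorem 4.** *For $t>0$, let $\Psi(t)=\mathbb E\operatorname{ld}(tJ(W))$. Then*

$$D^L\Big(\frac{\Psi(t)}{8q^3}\Big)\ge\frac{\Psi(t)}{4q^3t},\qquad D^L\Big(\frac{C_q\Psi(t)}2\Big)\le\frac{C_q\Psi(t)}t .$$

### 5.3 Lower Bound

The central step concerns the denoising of a polynomial image of a Gaussian vector.

**Theorem 5.** *There is $c_q>0$, depending only on $q$, such that every nonconstant $F:\mathbb R^p\to\mathbb R^m$ of degree at most $q$ satisfies*

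$$\operatorname{mmse}(F(W))\ge\frac{c_q\,d_F}{\big(1+\log(\tau_F/d_F)\big)^q}.$$

A leave-one-out argument turns this into the main result.

**Theorem 6.** *There are $c,C>0$, depending only on $(q,b)$, such that for every model of Section 3 and every $n\ge1$,*

$$c\,\varepsilon_nL_n^{-(2q-1)}\le\mathrm{MER}^n\le C\,\varepsilon_nL_n^{q+1}.$$

Combining this with (2) shows that upper bounds of the form $I(W;Z^n)/n$ can be improved by at most logarithmic factors, in every such model and at every sample size.

**Corollary 6.1.** $\ \mathrm{MER}^n\ge c\,I(W;Z^n)/(nL_n^{2q})$.

### 5.4 Dropping the Logarithms

Eigenvalues well above the noise level contribute with no logarithmic loss and with an absolute constant.

**Theorem 7.** *Let $1\le k\le p$. If $\lambda_k(\hat J_{n+1})\ge(32qk)^2$ with probability at least $1/2$, then*

$$\mathrm{MER}^n\ge\frac{k}{400(n+1)}.$$

For a fixed model, $J(W)$ almost surely has its maximal rank, because its minors are polynomials. By the law of large numbers, Theorem 7 eventually applies with $k$ equal to this rank. So the rate $\Omega(p/n)$ persists in singular models with the rank in place of $p$, and the theorem says when it has set in.

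The factor $q^2$ in the threshold cannot be replaced by any $o(q^2)$, even if $1/400$ is made smaller.

**Theorem 8.** *For every $\eta\in(0,1)$ there is $c(\eta)>0$ with the following property. For all $q$ and $n$, some model of degree $q$ with $p=1$ has $\hat J_{n+1}\ge c(\eta)q^2$ with probability at least $1/2$, and $\mathrm{MER}^n\le3\eta/n$.*

## 6. Applications

### 6.1 Absence of Sudden Learning

Under sparse priors, the risk can fall from nearly its initial value to nearly zero when the sample size doubles (Reeves et al., 2019). This cannot happen at bounded degree and constant signal strength. For all integers $k,n\ge1$,

$$\mathrm{MER}^{kn}\ge\frac{c\,\mathrm{MER}^n}{k\,\log^{3q}(e+k/\mathrm{MER}^n)}.$$

Indeed, $\varepsilon_n/k\le\varepsilon_{kn}\le\varepsilon_n$, so Theorem 6 gives $\mathrm{MER}^{kn}\ge c\,\mathrm{MER}^n/(kL_{kn}^{3q})$. Since $\varepsilon_n\le b$, it also gives $\mathrm{MER}^n\le C\sqrt{\varepsilon_n}$, and hence $L_{kn}\le C\log(e+k/\mathrm{MER}^n)$.

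### 6.2 Two-Layer Networks of Any Width

Let $X$ be uniform on $\{\pm k^{-1/2}\}^k$ with $k\ge q$, and let

$$f(x,w)=m^{-1/2}\sum_{j=1}^m\langle w_j,x\rangle^q .$$

There are $p=mk$ parameters, and (1) holds with $b$ depending only on $q$. Appendix I shows that

$$\varepsilon_n\asymp\min\{1,p_*/n\},\qquad p_*=\min\{mk,k^q\}, \tag{3}$$

with constants depending only on $q$. So reaching any sufficiently small fixed excess risk takes $\Theta(p_*)$ samples, uniformly in the width and the input dimension.

### 6.3 Limits of the Result

Smoothness cannot replace bounded degree. The model $f(w)=\sin(\omega w)/\omega$ has $b=1$ and $\varepsilon_1\ge1/4$, but $\mathrm{MER}^1\le\omega^{-2}$. Its Hermite truncations converge to it in mean square together with their derivatives. So the constant $c$ in Theorem 6 must tend to zero as $q\to\infty$.

## 7. Conclusion and Future Work

For polynomial models with a Gaussian prior, the Fisher spectrum at the true parameter determines the mutual information and the rate-distortion function up to constants, and MER up to logarithms of the accuracy.

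We do not know whether the logarithms in Theorem 6 are necessary. Our constants there deteriorate rapidly with the degree, so the result is informative for bounded depth. The proofs use rotation invariance of the prior and do not cover ReLU activations.

## References

- Abbas, A., Sutter, D., Zoufal, C., Lucchi, A., Figalli, A., and Woerner, S. The power of quantum neural networks. *Nature Computational Science*, 2021.
- Aras, E., Lee, K.-Y., Pananjady, A., and Courtade, T. A. A family of Bayesian Cramér–Rao bounds, and consequences for log-concave priors. arXiv:1902.08582, 2019.
- Clarke, B. S. and Barron, A. R. Jeffreys' prior is asymptotically least favorable under entropy risk. *J. Statist. Plann. Inference*, 1994.
- Dvir, Z., Gabizon, A., and Wigderson, A. Extractors and rank extractors for polynomial sources. *Computational Complexity*, 2009.
- Edelman, A. and Kostlan, E. How many zeros of a random polynomial are real? *Bull. Amer. Math. Soc.*, 1995.
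- Efroimovich, S. Y. Information contained in a sequence of observations. *Problems of Information Transmission*, 1979.
- Gill, R. D. and Levit, B. Y. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1995.
- Guo, D., Shamai, S., and Verdú, S. Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inf. Theory*, 2005.
- Hafez-Kolahi, H., Moniri, B., Kasaei, S., and Soleymani Baghshah, M. Rate-distortion analysis of minimum excess risk in Bayesian learning. *ICML*, 2021.
- Hafez-Kolahi, H., Moniri, B., and Kasaei, S. Information-theoretic analysis of minimax excess risk. *IEEE Trans. Inf. Theory*, 2023.
- Haussler, D. and Opper, M. Mutual information, metric entropy and cumulative relative entropy risk. *Ann. Statist.*, 1997.
- Janson, S. *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.
- Jeon, H. J. and Van Roy, B. Information-theoretic foundations for machine learning. arXiv:2407.12288, 2024.
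- Jeon, H. J., Zhu, Y., and Van Roy, B. An information-theoretic framework for supervised learning. arXiv:2203.00246, 2022.
- Kane, D. M. The Gaussian surface area and noise sensitivity of degree-$d$ polynomial threshold functions. *Computational Complexity*, 2011.
- Madiman, M. and Tetali, P. Information inequalities for joint distributions, with interpretations and applications. *IEEE Trans. Inf. Theory*, 2010.
- Maillard, A., Troiani, E., Martin, S., Krzakala, F., and Zdeborová, L. Bayes-optimal learning of an extensive-width neural network from quadratically many samples. *NeurIPS*, 2024.
- Nourdin, I., Nualart, D., and Poly, G. Absolute continuity and convergence of densities for random vectors on Wiener chaos. *Electron. J. Probab.*, 2013.
- Pisier, G. Probabilistic methods in the geometry of Banach spaces. In *Probability and Analysis*, Springer, 1986.
- Reeves, G., Xu, J., and Zadik, I. The all-or-nothing phenomenon in sparse linear regression. *COLT*, 2019.
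- Watanabe, S. *Algebraic Geometry and Statistical Learning Theory*. Cambridge University Press, 2009.
- Xu, A. and Raginsky, M. Minimum excess risk in Bayesian learning. arXiv:2012.14868, 2020.
- Yomdin, Y. and Comte, G. *Tame Geometry with Application in Smooth Analysis*. Springer, 2004.
- Zhang, T. Learning bounds for kernel regression using effective data dimensionality. *Neural Computation*, 2005.

# Appendices

## A. Standard Facts and Proof of Lemma 1

By Guo et al. (2005), the derivative of $t\mapsto\mathcal I(\sqrt t\,U)$ is half the minimum mean square error of estimating $U$ from $\sqrt t\,U+N$. That error is nonincreasing in $t$. So the function is nondecreasing and concave, it vanishes at zero, and

$$\operatorname{mmse}(U)\le2\mathcal I(U)\le\mathbb E|U-\mathbb EU|^2. \tag{A.1}$$

We use the following further facts.

**(a)** $\mathcal I(U|S)\le\mathcal I(U)$, because $S-U-(U+N)$ is a Markov chain.

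**(b)** If $U$ is a function of independent variables $S,T$, then $\mathcal I(U)\le\mathcal I(U|S)+\mathcal I(U|T)$. This follows from the chain rule and $I(S;U+N)\le I(S;U+N\mid T)$.

**(c)** For arbitrarily dependent $U_j$ and a real vector $\gamma$,

$$\mathcal I\Big(\sum_j\gamma_jU_j\Big)\le\max\{1,|\gamma|^2\}\sum_j\mathcal I(U_j).$$

For $|\gamma|=1$, observe each $U_j+N_j$ with independent noise. These observations carry at most $\sum_j\mathcal I(U_j)$ nats, and $\sum_j\gamma_j(U_j+N_j)$ is the required channel output. Monotonicity and concavity in $t$ give the general case.

**(d)** For a fixed matrix $B$ and standard Gaussian $V$, $\ 2\mathcal I(BV)=\operatorname{ld}(B^\top B)$. Hence (c) also holds for the function $B\mapsto\operatorname{ld}(B^\top B)$.

**(e)** A vector-valued polynomial $P$ of degree at most $k$ satisfies $\big\||P(W)|^2\big\|_t\le(2t)^k\,\mathbb E|P(W)|^2$ for $t\ge1$. This is Gaussian hypercontractivity (Janson, 1997, Chapter 5), applied to each coordinate.

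**(f)** Let $0\le U\le1$ and $\mathbb EU\le u$. If $R\ge0$ and $\|R\|_t\le Kt^k$ for all $t\ge1$, then

$$\mathbb E[UR]\le eK\,u\log^k(e+1/u).$$

Indeed, Hölder's inequality gives $\mathbb E[UR]\le u^{1-1/t}Kt^k$, and we take $t=\log(e+1/u)$.

**Proof of Lemma 1.** From $\log(1+\lambda)\le\lambda$ we get

$$\log(1+\lambda)\le\frac{\lambda}{1+\lambda}\big(1+\log(1+\lambda)\big).$$

Sum over the eigenvalues of $A$ and take expectations. Then apply Jensen's inequality to the logarithm on the right, with weights proportional to $\lambda/(1+\lambda)$. The weighted mean of $1+\lambda$ is $\mathbb E\operatorname{tr}A/\mathbb E\operatorname{ed}(A)$. ∎

## B. Proof of Theorem 2

Let $\theta_j=2\pi j/(2q+1)$ for $0\le j\le2q$. By discrete Fourier inversion and Parseval's identity, a real linear functional $\ell$ on trigonometric polynomials of degree at most $q$ is a linear combination of evaluations at the $\theta_j$. Its coefficient vector has squared norm $(2q+1)^{-1}\sum_{|k|\le q}|\ell(e^{ik\theta})|^2$. In particular,

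$$g'(0)=\sum_j\gamma_jg(\theta_j),\qquad\int_0^{\pi/2}g=\sum_j\alpha_jg(\theta_j),$$

where $|\gamma|^2=q(q+1)/3$ and, by Bessel's inequality, $|\alpha|^2\le\pi^2/(2q+1)$. For $q\ge2$ this gives

$$(2q+1)\max\{1,|\gamma|^2\}\le2q^3,\qquad(2q+1)\max\{1,|\alpha|^2\}\le5q. \tag{B.1}$$

Let $V$ be an independent copy of $W$, and put $W_\theta=W\cos\theta+V\sin\theta$ and $V_\theta=V\cos\theta-W\sin\theta$. Each pair $(W_\theta,V_\theta)$ has the law of $(W,V)$. The function $F(W_\theta)$ is a trigonometric polynomial of degree at most $q$, with derivative $DF(W_\theta)V_\theta$. Therefore

$$DF(W)V=\sum_j\gamma_jF(W_{\theta_j}), \tag{B.2}$$

$$F(V)-F(W)=\sum_j\alpha_jDF(W_{\theta_j})V_{\theta_j}. \tag{B.3}$$

*Lower bound.* By (d), (a), (c) and (B.2),

$$\tfrac12\Psi_F=\mathcal I(DF(W)V\mid W)\le\mathcal I(DF(W)V)\le2q^3\,\mathcal I(F(W)).$$

*Upper bound.* We use induction on $q$. For affine maps, (d) gives $2\mathcal I(F(W))=\Psi_F$. For $q\ge2$, facts (a), (c), (b) and identity (B.3) give

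$$\begin{aligned}
2\mathcal I(F(V))&=2\mathcal I(F(V)-F(W)\mid W)\\
&\le5q\cdot2\mathcal I(DF(W)V)\\
&\le5q\big[\Psi_F+2\mathcal I(DF(W)V\mid V)\big].
\end{aligned}$$

For fixed $v$, the map $F_v(w)=DF(w)v$ has degree at most $q-1$. By symmetry of second derivatives, its Jacobian satisfies

$$DF_V(W)=\frac d{d\theta}DF(W_\theta)\Big|_{\theta=0}=\sum_j\gamma_jDF(W_{\theta_j}).$$

By (d) and (B.1), $\mathbb E\Psi_{F_V}\le2q^3\Psi_F$. The induction hypothesis now gives

$$2\mathcal I(F(W))\le5q(1+2q^3C_{q-1})\Psi_F\le11q^4C_{q-1}\Psi_F\le C_q\Psi_F.\qquad∎$$

## C. Proof of Theorem 3

Let $W'$ be a conditionally independent posterior draw given $Z^n$, and put $\Delta=f(X,W)-f(X,W')$. Then $\mathrm{MER}^n=\frac12\mathbb E\Delta^2$.

Set $U=1-e^{-\Delta^2/8}$. The squared Hellinger distance $\int(\sqrt{dP}-\sqrt{dQ})^2$ between the label distributions under $W$ and $W'$ is $2U$. Apply the triangle inequality through the posterior predictive distribution, and bound each squared Hellinger distance by the relative entropy. This gives

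$$\mathbb EU\le2I(W;Y\mid X,Z^n)\le\frac2nI(W;Z^n)\le C\varepsilon_nL_n .$$

The second inequality is Corollary 1 of Xu & Raginsky (2020), and the third is (2).

Since $1-e^{-x}\ge x/(1+x)$, we have $\Delta^2\le U(8+\Delta^2)$. The Gaussian Poincaré inequality and (1) give $\operatorname{Var}f(x,W)\le b$. Both $W$ and $W'$ are standard Gaussian and independent of $X$, so (e) gives $\|\Delta^2\|_t\le4b(2t)^q$. Apply (f) with $R=8+\Delta^2$ and $u=C\varepsilon_nL_n$, where $C\ge1$. ∎

## D. Proof of Theorem 4

The functions $f(\cdot,w)$ span a finite-dimensional subspace of $L^2(P_X)$. In an orthonormal basis they define a polynomial map $F$ with $H_F=J$. By Theorem 2, $i=\mathcal I(\sqrt t\,F(W))$ lies between $\Psi(t)/(4q^3)$ and $C_q\Psi(t)/2$.

The posterior mean given $\sqrt t\,F(W)+N$ has rate at most $i$. By (A.1), its distortion is at most $2i/t$. This proves the second inequality.

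For the first, we use the decomposition of Jeon et al. (2022). If $\hat h$ has rate at most $R$ and distortion $D$, the chain rule and (A.1) give

$$i\le I(W;\hat h)+\mathcal I(\sqrt t\,F(W)\mid\hat h)\le R+tD/2 .$$

Take $R=\Psi(t)/(8q^3)$. ∎

## E. Proof of Theorem 5

Write $H=H_F$ and $\Lambda=1+\log(\tau_F/d_F)\ge1$. Let $r\ge2q$ be an integer, chosen in Step 5. Let $G$ be a $p\times r$ standard Gaussian matrix with columns $G_1,\dots,G_r$. For each unit vector $x\in\mathbb R^r$, the vector $Gx$ is standard Gaussian. The letter $S$ always denotes a subset of $\{1,\dots,r\}$ of size $q-1$.

**Step 1: interpolation nodes.** Choose a finite subset $\mathcal E$ of the unit sphere of $\mathbb R^{q-1}$, invariant under coordinate permutations, such that a polynomial of degree at most $q-1$ that vanishes on $\mathcal E$ vanishes on that sphere. This is possible because the space of these polynomials is finite-dimensional. Let $\mathcal E_S\subset\mathbb R^r$ be the copy of $\mathcal E$ on the coordinates in $S$.

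There is $K\ge1$, depending only on $q$, with the following property. If $|Q|=q$, $z$ is a unit vector supported in $Q$, and $P$ is a polynomial of degree at most $q-1$, then

$$P(z)^2\le K\sum_{S\subset Q}\sum_{x\in\mathcal E_S}P(x)^2. \tag{E.1}$$

To see this, suppose the right side is zero. Then $P$ vanishes on all $q$ coordinate hyperplane sections of the unit sphere of $\mathbb R^Q$. A generic great circle meets these sections in $2q$ distinct points, while a nonzero trigonometric polynomial of degree at most $q-1$ has at most $2q-2$ zeros. So $P$ vanishes on the sphere. Equivalence of norms in finite dimension now gives (E.1).

Put $H_S=\sum_{x\in\mathcal E_S}H(Gx)$. Applying (E.1) to the coordinates of $x\mapsto DF(Gx)u$, for each $u\in\mathbb R^p$, gives

$$H(Gz)\preceq K\sum_{S\subset Q}H_S. \tag{E.2}$$

Define

$$A=\sum_{S\not\ni r}H_S,\qquad B=\sum_{S\ni r}H_S,\qquad K_1=(2q+1)|\mathcal E|K,\qquad\kappa=K_1r .$$

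The matrix $A$ does not depend on $G_r$.

**Step 2: a denoiser estimates tangent vectors.** Let $\Omega$ be the set of pairs $\omega=(S,x)$ with $r\notin S$ and $x\in\mathcal E_S$. Then $1\le|\Omega|\le|\mathcal E|r^{q-1}$. For $\omega\in\Omega$ and $0\le j\le2q$, put

$$z_{\omega j}=x\cos\theta_j+e_r\sin\theta_j,\qquad O_{\omega j}=F(Gz_{\omega j})+N_{\omega j},$$

with independent standard Gaussian noises. By (B.2),

$$T_\omega:=DF(Gx)G_r=\sum_j\gamma_jF(Gz_{\omega j}).$$

Apply the Bayes denoiser of $F(W)$ to each $O_{\omega j}$ separately, and combine the results with the weights $\gamma_j$. By Cauchy–Schwarz and (B.1), this estimator of $T=(T_\omega)_\omega$ satisfies

$$\mathbb E|T-\hat T(O)|^2\le2q^3|\Omega|\operatorname{mmse}(F(W)). \tag{E.3}$$

**Step 3: linear side information.** With a further independent standard Gaussian $N'$, let

$$\Sigma=\big(G_1,\dots,G_{r-1},\ (\kappa A)^{1/2}G_r+N'\big).$$

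Given $\Sigma$, the vector $G_r$ is Gaussian with covariance $M=(I+\kappa A)^{-1}$. Write $G_r=\mathbb E[G_r|\Sigma]+M^{1/2}\xi$, where $\xi$ is standard Gaussian and independent of $\Sigma$.

We have $T=LG_r$ for a matrix $L$ that is determined by $\Sigma$ and satisfies $L^\top L=A$. The matrix $M^{1/2}AM^{1/2}$ has trace $\operatorname{ed}(\kappa A)/\kappa$ and norm at most $1/\kappa$. The error of $\hat T$ is at least that of $\mathbb E[T|\Sigma,O]$. With $\hat\xi=\mathbb E[\xi|\Sigma,O]$, it follows that

$$\begin{aligned}
\mathbb E|T-\hat T|^2&\ge\mathbb E|LM^{1/2}\xi|^2-\mathbb E|LM^{1/2}\hat\xi|^2\\
&\ge\frac1\kappa\big[\mathbb E\operatorname{ed}(\kappa A)-2I(\xi;O\mid\Sigma)\big].
\end{aligned} \tag{E.4}$$

The last step uses $\mathbb E|\hat\xi|^2\le2I(\xi;O|\Sigma)$. This holds because a distribution with mean $\mu$ has relative entropy at least $|\mu|^2/2$ from the standard Gaussian.

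**Step 4: the residual information is small.** As a function of $G_r$, the signal $(F(Gz_{\omega j}))_{\omega,j}$ has a Jacobian with Gram matrix

$$\tilde H=\sum_{\omega,j}\sin^2\theta_j\,H(Gz_{\omega j}).$$

Apply (E.2) with $Q=S\cup\{r\}$. A set of size $q-1$ that avoids $r$ lies in one such $Q$, and a set that contains $r$ lies in $r-q+1$ of them. Hence $\tilde H\preceq K_1(A+rB)$, and

$$\kappa A+\tilde H\preceq(1+1/r)\,\kappa(A+B). \tag{E.5}$$

Given $\Sigma$, the signal is a polynomial of degree at most $q$ in $\xi$, with Gram matrix $M^{1/2}\tilde HM^{1/2}$. Theorem 2 gives

$$2I(\xi;O\mid\Sigma)\le C_q\,\mathbb E\big[\operatorname{ld}(\kappa A+\tilde H)-\operatorname{ld}(\kappa A)\big]. \tag{E.6}$$

We now use Shearer's inequality for differential entropy (Madiman & Tetali, 2010). It states that if every index belongs to exactly $u$ of the sets $E_1,\dots,E_r$, then $u\,h(\zeta)\le\sum_ih(\zeta_{E_i})$.

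Fix $G$ and take $\zeta_S=(\kappa H_S)^{1/2}V+N_S$, with independent standard Gaussians $V$ and $N_S$. Let $E_i=\{S:i\notin S\}$, so that $u=r-q+1$. The noise entropies cancel, leaving

$$(r-q+1)\operatorname{ld}(\kappa(A+B))\le\sum_{i=1}^r\operatorname{ld}\Big(\kappa\sum_{S\not\ni i}H_S\Big).$$

By exchangeability of the columns, each term on the right has expectation $\mathbb E\operatorname{ld}(\kappa A)$. Together with (E.5) and (E.6), this gives

$$2I(\xi;O\mid\Sigma)\le C_q\Big(\frac{r+1}{r-q+1}-1\Big)\mathbb E\operatorname{ld}(\kappa A)\le\frac{2qC_q}r\,\mathbb E\operatorname{ld}(\kappa A). \tag{E.7}$$

**Step 5: choice of $r$.** We have $\mathbb E\operatorname{tr}(\kappa A)=\kappa|\Omega|\tau_F$. Also $\mathbb E\operatorname{ed}(\kappa A)\ge d_F$, because $\kappa A\succeq H(Gx)$ for any $(S,x)\in\Omega$. By Lemma 1 and (E.7),

$$\frac{2I(\xi;O\mid\Sigma)}{\mathbb E\operatorname{ed}(\kappa A)}\le\frac{2qC_q}r\big(\Lambda+\log(K_1|\mathcal E|)+q\log r\big).$$

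Take $r=\lceil a_q\Lambda\rceil$. If $a_q$ is large enough in terms of $q$, the right side is at most $1/2$ for every $\Lambda\ge1$. Then (E.3) and (E.4) give

$$\operatorname{mmse}(F(W))\ge\frac{d_F}{4q^3\kappa|\Omega|}\ge\frac{d_F}{4q^3K_1|\mathcal E|\,r^q}\ge\frac{c_qd_F}{\Lambda^q}.\qquad∎$$

## F. Proof of Theorem 6

The upper bound is Theorem 3. For the lower bound, condition on $X_1,\dots,X_{n+1}$ and put $F=(f(X_i,\cdot))_{i\le n+1}$. Predicting coordinate $i$ from the other $n$ labels has average risk $\mathrm{MER}^n$, and revealing $Y_i$ can only reduce it. Hence

$$(n+1)\mathrm{MER}^n\ge\mathbb E\operatorname{mmse}(F(W)), \tag{F.1}$$

where the outer expectation is over the inputs.

Let $\delta=\mathbb Ed_F/(n+1)$, and note that $\mathbb E\tau_F\le(n+1)b$. The function $u\mapsto(1+\log u)^{-q}$ is convex and decreasing on $[1,\infty)$. Theorem 5 and Jensen's inequality with weights proportional to $d_F$ give

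$$\mathrm{MER}^n\ge\frac{c_q\,\delta}{(1+\log(b/\delta))^q}. \tag{F.2}$$

It remains to compare $\delta$ with $\varepsilon_n$. Put $g=\nabla_wf(X_{n+1},W)$ and $\ell=g^\top(I+\hat J_n)^{-1}g$. Exchangeability and the Sherman–Morrison formula give $\delta=\mathbb E[\ell/(1+\ell)]$. Operator convexity of the inverse, applied conditionally on $W$, gives $\mathbb E\ell\ge\varepsilon_n$. Since $\ell\le|g|^2$, facts (e) and (f) yield

$$\varepsilon_n\le\mathbb E\Big[\frac\ell{1+\ell}\,(1+|g|^2)\Big]\le C\delta\log^{q-1}(e+1/\delta).$$

As $\delta\le1$, this implies $\varepsilon_n\le C\sqrt\delta$, and so $\log(e+1/\delta)\le CL_n$. Therefore $\delta\ge c\,\varepsilon_nL_n^{-(q-1)}$. Substituting both estimates in (F.2) completes the proof. ∎

## G. Proof of Theorem 7

Let $F$ be as in Appendix F. All expectations include the inputs. Let $\hat F$ be the Bayes denoiser given the inputs, and put

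$$\Delta=F(W)-\hat F(F(W)+N),\qquad s=\mathbb E|\Delta|^2 .$$

By (F.1), it suffices to prove $s\ge k/400$.

Let $V_1,\dots,V_k$ be independent standard Gaussian vectors, and let $B$ have columns $B_j=DF(W)V_j$. With $t=1024q^2k^3$, define

$$R=B(tI+B^\top B)^{-1},\qquad P=RB^\top .$$

Then $0\preceq P\preceq I$ and $\operatorname{tr}P\le k$. Each column $R_j$ has norm at most $1/(2\sqrt t)$.

Let $\partial_j$ denote differentiation at $\theta=0$ under the rotation of the pair $(W,V_j)$ used in Appendix B. This rotation preserves the joint law, and $\partial_jF(W)=B_j$.

*Variation of the weights.* Along the rotation, the coordinates of $\rho=2\sqrt t\,R_j$ are ratios of trigonometric polynomials of degree at most $2qk$, with a common positive denominator. So the spherical curve $v=(\rho,1)/\sqrt{1+|\rho|^2}$ meets almost every hyperplane through the origin at most $4qk$ times per period.

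By Crofton's formula, the length of a spherical curve is $\pi$ times its mean number of intersections with such a hyperplane (Edelman & Kostlan, 1995). So $v$ has length at most $4\pi qk$. Also $|v'|\ge|\rho'|/(1+|\rho|^2)\ge|\rho'|/2$. Averaging over the period gives

$$\mathbb E|\partial_jR_j|\le2qk/\sqrt t. \tag{G.1}$$

*Integration by parts.* Let $\phi(x)=x/\sqrt{1+|x|^2/k}$. Then $|\phi(x)|\le\min\{|x|,\sqrt k\}$ and

$$D\phi(x)\succeq(1+|x|^2/k)^{-3/2}I\succeq\Big(1-\frac{3|x|^2}{2k}\Big)I .$$

Put $\Phi(u)=\mathbb E_N\,\phi(u-\hat F(u+N))$. Writing this as an integral over $y=u+N$ and differentiating gives

$$D\Phi(F(W))=\mathbb E_N\big[D\phi(\Delta)+\phi(\Delta)N^\top\big].$$

By rotation invariance, $\sum_j\mathbb E\,\partial_j\langle R_j,\Phi(F(W))\rangle=0$. All terms are integrable by (G.1) and the boundedness of $R$, $\Phi$ and $D\Phi$. Expanding the derivative,

$$\mathbb E\operatorname{tr}\big(D\phi(\Delta)P\big)=-\mathbb E\langle PN,\phi(\Delta)\rangle-\sum_j\mathbb E\langle\partial_jR_j,\Phi(F(W))\rangle .$$

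The left side is at least $\mathbb E\operatorname{tr}P-\frac32s$. Since $P$ is independent of $N$, we have $\mathbb E|PN|^2\le k$. Thus

$$\mathbb E\operatorname{tr}P\le\tfrac32s+\sqrt{ks}+\frac{2qk^{5/2}}{\sqrt t}=\tfrac32s+\sqrt{ks}+\frac k{16}. \tag{G.2}$$

*The trace of $P$.* We have $\operatorname{tr}P=\operatorname{ed}(B^\top B/t)$. Condition on $W$ and the inputs, and suppose $\lambda_k(\hat J_{n+1})\ge t/k$. Projecting the $V_j$ on the top $k$ eigenvectors shows that $B^\top B/t\succeq Q:=\Gamma^\top\Gamma/k$, where $\Gamma$ is a $k\times k$ standard Gaussian matrix.

Since $\mathbb E\operatorname{tr}Q=k$ and $\mathbb E\operatorname{tr}Q^2=2k+1$, Cauchy–Schwarz gives

$$\mathbb E\operatorname{ed}(Q)\ge\frac{(\mathbb E\operatorname{tr}Q)^2}{\mathbb E\operatorname{tr}Q+\mathbb E\operatorname{tr}Q^2}\ge\frac k4. \tag{G.3}$$

So $\mathbb E\operatorname{tr}P\ge k/8$. Now (G.2) gives $\frac32(s/k)+\sqrt{s/k}\ge1/16$, which forces $s/k\ge1/400$. ∎

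## H. Proof of Theorem 8

Let $T_q$ be the Chebyshev polynomial, and put $F(w)=\sqrt\eta\,T_q(w/a)$. Take the model with no input and $f=F/\sqrt n$. The sample mean is sufficient, so $n\,\mathrm{MER}^n=\operatorname{mmse}(F(W))$.

Use the denoiser $y\mapsto y\mathbf 1\{|y|>u\}$. Its error is always at most $u+|N|$, and $|F(W)|\le\sqrt\eta$ when $|W|\le a$. So its risk is at most

$$\eta+\mathbb E\big[N^2\mathbf 1\{|N|>u-1\}\big]+\mathbb P(|W|>a)\,\mathbb E(u+|N|)^2 .$$

Choose $u$ and then $a\ge2$, both depending only on $\eta$, so that this is at most $3\eta$.

On $\{|W|\le a\}$, write $W=a\cos\vartheta$ with $\vartheta\in[0,\pi]$. Then $|T_q'(W/a)|\ge q|\sin q\vartheta|$. The subprobability density of $\vartheta$ is at most $a/\sqrt{2\pi}$, and the set where $|\sin q\vartheta|\le1/(6a)$ has length at most $\pi/(6a)$. So this set has probability less than $1/4$, as does $\{|W|>a\}$. With probability at least $1/2$, therefore,

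$$\hat J_{n+1}\ge F'(W)^2\ge\frac{\eta\,q^2}{36a^4}.\qquad∎$$

## I. Proof of Equation (3)

The functions $f(\cdot,w)$ lie in a space of dimension at most $k^q$. So $J(w)$ has rank at most $p_*$, and $\varepsilon_n\le\min\{b,p_*/n\}$.

For the lower bound, choose $q$ disjoint blocks of $\ell=\lfloor k/q\rfloor$ input coordinates. In the orthonormal Walsh basis, the coefficient of a set $Q$ with one element in each block is

$$\beta\sum_{j}\prod_{i\in Q}w_{ji},\qquad\beta^2=\frac{(q!)^2}{mk^q}.$$

Keep only these coefficients, and differentiate only in the weights of the first block. The resulting submatrix of the Jacobian is $\beta\,I_\ell\otimes\Gamma$. Here column $j$ of $\Gamma$ is the tensor product of the other $q-1$ blocks of $w_j$. Direct computation gives

$$\mathbb E\operatorname{tr}\Gamma^\top\Gamma=m\ell^{q-1},\qquad\mathbb E\operatorname{tr}(\Gamma^\top\Gamma)^2\le m(3\ell^2)^{q-1}+m^2\ell^{q-1}.$$

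So the Gram matrix $J_0$ of the submatrix has $\mathbb E\operatorname{tr}J_0\asymp1$ and $\mathbb E\operatorname{tr}J_0^2\le C/p_*$. Passing to a submatrix does not increase singular values. The first inequality of (G.3), applied to $nJ_0$, gives

$$\varepsilon_n\ge\frac{\mathbb E\operatorname{ed}(nJ_0)}n\ge\frac c{1+n/p_*}.\qquad∎$$
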